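# Optimal counterexamples to the ergodic extension of uniform strong laws, for Borel families of marginals closed under mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a countable class of Borel sets in a complete separable metric space is Glivenko-Cantelli for every i.i.d. process whose marginal lies in a family $\mathcal M$. We determine how large its limiting discrepancy can be for an ergodic process with a nonatomic marginal $\mu$, when $\mathcal M$ is Borel and closed under mixtures. The answer is the largest $\mu$-measure of a set on which $\mathcal M$ has a common Hausdorff gauge. For Lebesgue measure on the circle, checking all marginals whose Fourier coefficients tend to zero guarantees the ergodic uniform law, while checking all marginals with any prescribed rate of decay does not.

*AMS subject classifications:* Primary 60F15; Secondary 60G10, 28A78.

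*Keywords and phrases:* Glivenko-Cantelli class, ergodic process, Hausdorff gauge, Rajchman measure.

## 1. Introduction and results

Let $\mathcal X$ be a complete separable metric space, and let $\mathcal P$ be its set of Borel probability measures, with the weak topology. Throughout, a *class* is a countable family of Borel subsets of $\mathcal X$. The discrepancy of a class $\mathcal C$ along a stationary process $\mathbf Y=Y_1,Y_2,\ldots$ with marginal $\mu$ is

$$
\Delta_n(\mathcal C:\mathbf Y)=\sup_{C\in\mathcal C}\left|\frac1n\sum_{i=1}^n I_C(Y_i)-\mu(C)\right|.
$$

The class is Glivenko-Cantelli for $\mathbf Y$ if this quantity converges to zero almost surely. We call it *$\nu$-Glivenko-Cantelli* if it has this property for the i.i.d. process with marginal $\nu$.

The $\nu$-Glivenko-Cantelli classes were characterized by Vapnik and Chervonenkis [13] and by Talagrand [11]. Nobel and Dembo [10] proved that they remain Glivenko-Cantelli for beta-mixing processes with marginal $\nu$. Adams and Nobel [1] established the uniform law for all ergodic processes when the class has finite VC dimension. Van Handel [12] obtained the same conclusion assuming only that the class is $\nu$-Glivenko-Cantelli for *every* $\nu\in\mathcal P$.

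One marginal is not enough. Adams and Nobel [2] constructed a class that is Glivenko-Cantelli for Lebesgue measure $\lambda$ on $[0,1)$, yet has discrepancy at least $1/2$ along orbits of the von Neumann-Kakutani adding machine. They concluded that several marginals have to be considered. This leaves a gap between one marginal and all of them. Against which families of marginals can a counterexample be built, and how large can its discrepancy be? We answer both questions for Borel families closed under mixtures. We know of no earlier criterion for the intermediate cases.

A *gauge* is a continuous nondecreasing function $h:[0,\infty)\to[0,1]$ that vanishes exactly at zero. A set is *$h$-null* if its Hausdorff $h$-measure is zero. Equivalently, for each $\eta>0$ it can be covered by sets $U_1,U_2,\ldots$ with $\operatorname{diam}U_i\le t_i$, where $t_i>0$ and $\sum_i h(t_i)<\eta$.

A family $\mathcal M\subseteq\mathcal P$ has a *common gauge on* a Borel set $B$ if there is a gauge $h$ such that every $\nu\in\mathcal M$ vanishes on every $h$-null Borel subset of $B$. This is a weak form of a common modulus of continuity. It holds, for instance, if $\nu(U)\le c_\nu h(\operatorname{diam}U)$ for all $\nu\in\mathcal M$ and all bounded Borel sets $U$. Define

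$$
\gamma(\mathcal M,\mu)=\max\{\mu(B):\ \mathcal M\text{ has a common gauge on }B\}.
\tag{1}
$$

To see that the maximum exists, note that for any gauges $h_1,h_2,\ldots$,

$$
h=\sum_j2^{-j}h_j\ \text{ is a gauge, and each $h$-null set is $h_j$-null for all }j.
\tag{2}
$$

Hence the sets $B$ admitted in (1) are closed under countable unions.

We say that $\mathcal M$ is *closed under mixtures* if $\int\nu\,Q(d\nu)\in\mathcal M$ for every Borel probability measure $Q$ on a compact subset of $\mathcal M$.

**Theorem 1.1.** *Let $\mu\in\mathcal P$, let $\mathcal M\subseteq\mathcal P$ be nonempty, and put $\gamma=\gamma(\mathcal M,\mu)$.*

(a) *Suppose that $\mu$ is nonatomic. Let $T$ be any invertible ergodic $\mu$-preserving transformation, and let $Y_i=T^iY_0$ with $Y_0\sim\mu$. There is a class $\mathcal D$ that is $\nu$-Glivenko-Cantelli for every $\nu\in\mathcal M\cup\{\mu\}$ and satisfies*
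$$\liminf_{n}\Delta_n(\mathcal D:\mathbf Y)\ge\gamma\quad\text{almost surely.}$$
*If $\gamma=1$, then $\Delta_n(\mathcal D:\mathbf Y)=1$ almost surely for every $n$.*

(b) *Suppose that $\mathcal M$ is Borel, or more generally analytic, and closed under mixtures. If a class $\mathcal C$ is $\nu$-Glivenko-Cantelli for every $\nu\in\mathcal M$, then every stationary ergodic process $\mathbf Y$ with marginal $\mu$ satisfies*
$$\limsup_{n}\Delta_n(\mathcal C:\mathbf Y)\le\gamma\quad\text{almost surely.}$$

Thus, for nonatomic $\mu$ and for $\mathcal M$ as in (b), the worst limiting discrepancy is exactly $\gamma$. In particular, a counterexample exists if and only if $\mathcal M$ has a common gauge on a set of positive measure. The case $\mathcal M=\{\lambda\}$ contains the theorem of [2], and the case $\mathcal M=\mathcal P$ is the result of [12] quoted above.

For compact families, $\gamma$ depends only on the locations of atoms.

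**Corollary 1.2.** *If $\mathcal M$ is nonempty and $\sigma$-compact, then*

$$
\gamma(\mathcal M,\mu)=\mu\{x:\ \nu(\{x\})=0\text{ for all }\nu\in\mathcal M\}.
$$

*If $\mathcal M$ is compact and convex and $\mu$ is nonatomic, this number is therefore the worst limiting discrepancy.*

Other families can force the ergodic law without having any atoms. Regard $[0,1)$ as a circle, and write $\hat\nu(k)=\int e^{-2\pi ikx}\,\nu(dx)$. A measure is *Rajchman* if $\hat\nu(k)\to0$. Such measures are nonatomic by Wiener's theorem.

**Corollary 1.3.** *Let $\mathcal X$ be the circle.*

(a) *Let $\phi(k)>0$ tend to zero, and let $\mathbf Y$ be the orbit of a uniform point under the adding machine. There is a class $\mathcal D$ with $\Delta_n(\mathcal D:\mathbf Y)=1$ almost surely for every $n$, which is $\nu$-Glivenko-Cantelli whenever $\hat\nu(k)=O(\phi(k))$, and also whenever $\nu$ vanishes on all Borel sets of Hausdorff dimension zero.*

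(b) *If a class is $\nu$-Glivenko-Cantelli for every Rajchman measure $\nu$, then it is Glivenko-Cantelli for every stationary ergodic process with a Rajchman marginal.*

The class in Theorem 1.1(a) is made of thin columns of Rokhlin towers, a variation on the cutting and stacking in [2]. Most of the work lies in part (b). We start from a set, supplied by a proposition of van Handel, on which the class separates points in a strong sense. In [12] a bad marginal can then be built freely, whereas here it must belong to $\mathcal M$. We show that, in the absence of a common gauge, independent draws from Baire generic pieces of members of $\mathcal M$ are almost surely separated by the class. Mixing over a Cantor set of these members gives the bad marginal. The category step adapts an argument of Galvin, Mycielski and Solovay [6], together with Besicovitch's link between gauges and strong measure zero [3]. Both are surveyed in [7].

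## 2. Proof of Theorem 1.1(a)

The following lemma takes the place of the summability argument of Dudley [5] used in [2].

**Lemma 2.1.** *Let $\mathbf X$ be i.i.d. with marginal $\nu$. If almost surely only finitely many members of a class $\mathcal D$ contain both $X_1$ and $X_2$, then $\mathcal D$ is $\nu$-Glivenko-Cantelli.*

*Proof.* We may assume that $\mathcal D$ is infinite. List it without repetition as $D_1,D_2,\ldots$, and put $H_k=\bigcup_{m\ge k}D_m\times D_m$. By hypothesis, $\nu^{\otimes2}(H_k)\to0$. Let $\nu_n$ be the empirical measure. For $m\ge k$,

$$
\nu(D_m)^2\le\nu^{\otimes2}(H_k),\qquad \nu_n(D_m)^2\le\nu_n^{\otimes2}(H_k).
$$

The strong law for U-statistics gives $\nu_n^{\otimes2}(H_k)\to\nu^{\otimes2}(H_k)$ almost surely, since the diagonal terms contribute at most $1/n$. Applying the ordinary strong law to $D_1,\ldots,D_{k-1}$, we obtain

$$\limsup_n\Delta_n(\mathcal D:\mathbf X)\le\nu^{\otimes2}(H_k)^{1/2}\quad\text{almost surely.}$$

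Now let $k\to\infty$. □

Let $B$ attain the maximum in (1), with common gauge $h$. For each $j\ge1$, choose $t_j>0$ with $h(t_j)\le8^{-j}$. As $\mu$ is nonatomic, there is a countable Borel partition $\pi_j$ of $\mathcal X$ whose cells have diameter at most $t_j$ and $\mu$-measure at most $4^{-j}$.

After a change on a null set, $T$ is a Borel bijection of $\mathcal X$. Rokhlin's lemma gives a Borel set $R_j$ such that the levels $T^iR_j$, $0\le i<2^j$, are disjoint and have total measure at least $1-2^{-j}$. Partition $R_j$ according to the sequence of cells of $\pi_j$ visited by $x,Tx,\ldots,T^{2^j-1}x$. Each piece $R$ determines a *column* $\bigcup_{0\le i<2^j}T^iR$. These countably many columns are disjoint, and each meets at most $2^j$ cells of $\pi_j$.

Let $\mathcal D_j$ consist of the intersections of these columns with $B$, and set $\mathcal D=\bigcup_j\mathcal D_j$. Every $D\in\mathcal D_j$ has $\mu(D)\le2^{-j}$.

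Fix $\nu\in\mathcal M\cup\{\mu\}$, and let $\mathbf X$ be i.i.d. with marginal $\nu$. Let $E_j$ be the union of the cells of $\pi_j$ whose $\nu$-measure exceeds $4^{-j}$. There are fewer than $4^j$ such cells, and $\sum_j4^jh(t_j)<\infty$, so $E=\limsup_jE_j$ is $h$-null. Hence $\nu(B\cap E)=0$ when $\nu\in\mathcal M$. The same holds when $\nu=\mu$, because then $E$ is empty.

The sets $D\setminus E_j$, $D\in\mathcal D_j$, are disjoint and have $\nu$-measure at most $2^{-j}$. Therefore

$$
P\big(X_1,X_2\in D\setminus E_j\text{ for some }D\in\mathcal D_j\big)
=\sum_{D\in\mathcal D_j}\nu(D\setminus E_j)^2\le2^{-j}.
$$

Almost surely only finitely many of these events occur. Also, almost surely each of $X_1,X_2$ lies either outside $B$ or outside $E_j$ for all large $j$. So $X_1$ and $X_2$ share a member of $\mathcal D_j$ for only finitely many $j$, and they share at most one member for each $j$. By Lemma 2.1, $\mathcal D$ is $\nu$-Glivenko-Cantelli.

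Now fix $n$. If $Y_1$ lies in the $j$th tower but not in its top $n$ levels, then $Y_1,\ldots,Y_n$ lie in a single column. This fails with probability at most $(n+1)2^{-j}$, so almost surely it holds for all large $j$. The corresponding set $D\in\mathcal D_j$ contains exactly those of $Y_1,\ldots,Y_n$ that belong to $B$. Since $\mu(D)\le2^{-j}$, letting $j\to\infty$ gives

$$
\Delta_n(\mathcal D:\mathbf Y)\ge\frac1n\sum_{i=1}^nI_B(Y_i)\quad\text{almost surely.}
$$

The right side converges to $\mu(B)=\gamma$ by the ergodic theorem, and it equals one almost surely if $\gamma=1$. □

## 3. Proof of Theorem 1.1(b)

A class with finite $L^1(\mu)$ bracketing numbers is Glivenko-Cantelli for every stationary ergodic process with marginal $\mu$: one applies the ergodic theorem to the endpoints of the brackets. Combined with Proposition 2.4 of [12], specialized to indicator functions, this gives the following statement.

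**Lemma 3.1** (van Handel). *Suppose that a class $\mathcal C'$ is not Glivenko-Cantelli for some stationary ergodic process with marginal $\mu$. Then there is a Borel set $A$ with $\mu(A)>0$ and the following property. For any finitely many Borel sets $A_1,\ldots,A_m\subseteq A$ of positive measure, some $C\in\mathcal C'$ satisfies $\mu(A_i\cap C)>0$ and $\mu(A_i\setminus C)>0$ for all $i$.*

For the next two lemmas, fix a compact set $K$ with $\mu(K)>0$, and let $\mathcal P(K)$ be the set of Borel probability measures on $K$. Call $\mathcal L\subseteq\mathcal P(K)$ *rich* if, for every gauge $h$ and every $\mu$-null Borel set $N$, some $\rho\in\mathcal L$ gives mass one to an $h$-null Borel subset of $K\setminus N$. By (2), and since countable unions of null sets are null,

$$
\text{if a countable union of families is rich, then one of them is rich.}
\tag{3}
$$

**Lemma 3.2.** *Let $\mathcal L$ be rich, let $W$ be a nonempty Polish space, and let $G\subseteq W\times K$ be closed, with sections $G_w=\{x:(w,x)\in G\}$. Suppose that $\rho(G_w)>0$ for all $\rho\in\mathcal L$ and $w\in W$. Then $G$ contains a product $O\times A$, where $O$ is nonempty and open, $A$ is compact, and $\mu(A)>0$.*

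*Proof.* Suppose not. Then the compact set $\bigcap_{w\in O}G_w$ is $\mu$-null for every nonempty open $O$. Let $N_0$ be the union of these sets as $O$ runs through a countable base of nonempty open sets. For $x\in K\setminus N_0$, the set $\{w:(w,x)\notin G\}$ is dense in $W$. Choose nonempty compact sets

$$K_1\subseteq K_2\subseteq\cdots\subseteq K\setminus N_0$$

such that $N=K\setminus\bigcup_iK_i$ is $\mu$-null. Fix a complete metric on $W$.

Consider a nonempty open set $O\subseteq W$ and an integer $i\ge1$. As $G$ is closed, for each $x\in K_i$ there are an open neighborhood $V$ of $x$ in $K$ and a nonempty open set $O'$ such that

$$
\overline{O'}\subseteq O,\qquad \operatorname{diam}O'\le1/i,\qquad(\overline{O'}\times V)\cap G=\emptyset.
$$

Select finitely many of the sets $V$ that cover $K_i$, and call the corresponding sets $O'$ the *$i$-successors* of $O$. By the Lebesgue number lemma, there is $r(O,i)>0$ such that every subset of $K_i$ of diameter at most $r(O,i)$ lies in one of the selected sets $V$.

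Put $\mathcal O_0=\{W\}$, and let $\mathcal O_i$ consist of all $i$-successors of members of $\mathcal O_{i-1}$. These collections are finite. We can therefore choose positive numbers $r_i$, strictly decreasing to zero, with $r_i\le r(O,i)$ for all $O\in\mathcal O_{i-1}$.

Given any sets $U_i$ with $\operatorname{diam}U_i\le r_i$, start from $O_0=W$ and successively choose an $i$-successor $O_i$ of $O_{i-1}$ such that $\overline{O_i}\times(U_i\cap K_i)$ misses $G$. By completeness, the sets $\overline{O_i}$ have a common point $w$, and

$$
G_w\cap U_i\cap K_i=\emptyset\quad\text{for every }i.
\tag{4}
$$

Let $h$ be a gauge with $h(r_i)=1/i$ for all $i$. Richness provides $\rho\in\mathcal L$ and an $h$-null Borel set $E\subseteq\bigcup_iK_i$ with $\rho(E)=1$. For each $k\ge1$ take a cover of $E$ whose $h$-sum is less than $2^{-k}$, and pool these covers. This gives sets $U_i$ and numbers $t_i>0$ such that $\operatorname{diam}U_i\le t_i$, $\sum_ih(t_i)<1$, and each point of $E$ lies in $U_i$ for infinitely many $i$.

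The positive numbers $t_i$ tend to zero, so we may reorder the indices to make them nonincreasing. Then $i\,h(t_i)<1$, and hence $t_i<r_i$. Choose $w$ as in (4). Every point of $E$ lies in $K_i$ for all large $i$, and therefore in some $U_i\cap K_i$. Thus $G_w\cap E=\emptyset$ and $\rho(G_w)=0$, a contradiction. □

**Lemma 3.3.** *Let $Z$ be a Polish space, and let $z\mapsto\rho_z\in\mathcal P(K)$ be continuous. Suppose that $\{\rho_z:z\in O\}$ is rich for every nonempty open $O\subseteq Z$. Let $m\ge2$, and let $F\subseteq K^m$ be a closed set containing no product of $m$ compact sets of positive $\mu$-measure. Then*

$$(\rho_{z_1}\otimes\cdots\otimes\rho_{z_m})(F)=0$$

*for a comeager set of $(z_1,\ldots,z_m)\in Z^m$.*

*Proof.* The function $\Psi(\sigma_1,\ldots,\sigma_m)=(\sigma_1\otimes\cdots\otimes\sigma_m)(F)$ is upper semicontinuous on $\mathcal P(K)^m$. It suffices to show that, for each $\epsilon>0$, the closed set on which $\Psi(\rho_{z_1},\ldots,\rho_{z_m})\ge\epsilon$ has empty interior.

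Suppose that its interior is nonempty. We claim that for each $k=0,\ldots,m$ there are compact sets $A_1,\ldots,A_k\subseteq K$ of positive measure and nonempty open sets $O_{k+1},\ldots,O_m\subseteq Z$ such that

$$
\Psi(\delta_{x_1},\ldots,\delta_{x_k},\rho_{z_{k+1}},\ldots,\rho_{z_m})\ge\epsilon
\quad\text{for all }x_i\in A_i,\ z_i\in O_i.
\tag{5}
$$

For $k=0$ this is our supposition. For $k=m$ it says that $A_1\times\cdots\times A_m\subseteq F$, which is the desired contradiction.

Assume (5) for some $k<m$. Replace each $A_i$ by the support of the restriction of $\mu$ to $A_i$. Its nonempty relatively open subsets then have positive measure. Omit the $(k+1)$st coordinate and form the Polish space

$$W=A_1\times\cdots\times A_k\times O_{k+2}\times\cdots\times O_m.$$

For $w\in W$ and $x\in K$, let $\psi(w,x)$ be the left side of (5) with $\rho_{z_{k+1}}$ replaced by $\delta_x$. The set $G=\{\psi\ge\epsilon\}$ is closed in $W\times K$. By Fubini's theorem and (5),

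$$\int\psi(w,x)\,\rho_z(dx)\ge\epsilon\quad\text{for all }w\in W,\ z\in O_{k+1},$$

and so $\rho_z(G_w)>0$. Lemma 3.2, applied to the rich family $\{\rho_z:z\in O_{k+1}\}$, yields a nonempty open set $O\subseteq W$ and a compact set $A_{k+1}$ of positive measure with $O\times A_{k+1}\subseteq G$.

Choose a product of nonempty relatively open sets inside $O$. Its first $k$ factors have positive measure, so they contain compact sets of positive measure. This proves (5) for $k+1$. □

*Proof of Theorem 1.1(b).* Let $B$ attain the maximum in (1), and put $\mathcal C'=\{C\setminus B:C\in\mathcal C\}$. Then

$$
\Delta_n(\mathcal C:\mathbf Y)\le\Delta_n(\mathcal C':\mathbf Y)+\max\Big\{\mu(B),\ \frac1n\sum_{i=1}^nI_B(Y_i)\Big\}.
$$

It is therefore enough to prove that $\mathcal C'$ is Glivenko-Cantelli for $\mathbf Y$. Suppose that it is not. We will find $\nu\in\mathcal M$ for which $\mathcal C$ is not $\nu$-Glivenko-Cantelli.

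*Step 1: a compact set.* Let $A$ be given by Lemma 3.1. Since no member of $\mathcal C'$ meets $B$, we have $\mu(A\cap B)=0$. Apply Lusin's theorem to the map $x\mapsto(I_C(x))_{C\in\mathcal C}$. It gives a compact set $K\subseteq A\setminus B$ of positive measure such that every $C\cap K$ is both open and closed in $K$. The sets

$$
F_n=K^{2n}\setminus\bigcup_{C\in\mathcal C}(C\cap K)^n\times(K\setminus C)^n
$$

are closed. By the defining property of $A$, no $F_n$ contains a product of $2n$ compact sets of positive measure.

*Step 2: a parameter space.* Since $\mathcal M$ is analytic, there is a continuous map $s\mapsto\nu_s$ from a Polish space $S$ onto $\mathcal M$. For each integer $c\ge2$, let

$$Z_c=\{(\rho,s)\in\mathcal P(K)\times S:\ \rho\le c\,\nu_s\}.$$

This set is closed, because the inequality can be tested on nonnegative bounded continuous functions. Call a set of pairs $(\rho,s)$ rich if its projection to $\mathcal P(K)$ is rich.

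The union of the sets $Z_c$ is rich. To see this, fix a gauge $h$ and a $\mu$-null Borel set $N$. If $h$ were a common gauge for $\mathcal M$ on $K\setminus N$, then $\mathcal M$ would have a common gauge on $B\cup(K\setminus N)$, contrary to the maximality of $\mu(B)$. Hence $\nu_s(E)>0$ for some $s$ and some $h$-null Borel set $E\subseteq K\setminus N$. The measure $\rho=\nu_s(\,\cdot\mid E)$ gives mass one to $E$, and $(\rho,s)\in Z_c$ for large $c$.

By (3), we may fix $c$ such that $Z_c$ is rich. Let $U$ be the union of all open subsets of $Z_c$ that are not rich. Countably many of them cover $U$, so $U$ is not rich. Thus $Z'=Z_c\setminus U$ is nonempty and closed. Any open set $O\subseteq Z_c$ that meets $Z'$ is rich, and then $O\cap Z'$ is rich because $O\subseteq(O\cap Z')\cup U$.

Put $Z=Z'\times[0,1]$, where the last factor serves only to exclude isolated points. For $z=(\rho,s,u)\in Z$, write $\rho_z=\rho$ and $\nu_z=\nu_s$. Lemma 3.3 now applies to $Z$ and each $F_n$.

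*Step 3: a mixture.* We use the theorem of Mycielski and Kuratowski [8, Theorem 19.1]. It states that if $Z$ is a nonempty Polish space without isolated points and the sets $\Lambda_n\subseteq Z^{m_n}$, $n\ge1$, are comeager, then there is a Cantor set $Z_0\subseteq Z$ such that, for all $n$, every $m_n$-tuple of distinct points of $Z_0$ belongs to $\Lambda_n$. We obtain a Cantor set $Z_0$ with

$$
(\rho_{z_1}\otimes\cdots\otimes\rho_{z_{2n}})(F_n)=0
\quad\text{for all $n$ and all distinct }z_1,\ldots,z_{2n}\in Z_0.
\tag{6}
$$

Let $Q$ be a nonatomic probability measure on $Z_0$, and define

$$\rho=\int\rho_z\,Q(dz),\qquad\nu=\int\nu_z\,Q(dz).$$

Then $\rho\le c\nu$. The set $\{\nu_z:z\in Z_0\}$ is a compact subset of $\mathcal M$, so $\nu\in\mathcal M$. Independent draws from $Q$ are almost surely distinct, so integrating (6) gives $\rho^{\otimes2n}(F_n)=0$.

Consequently, for an i.i.d. sample of size $2n$ from $\rho$, almost surely some $C\in\mathcal C$ contains the first $n$ points and none of the last $n$. The discrepancies of the two halves are at least $1-\rho(C)$ and $\rho(C)$, and they have the same distribution. Thus an i.i.d. process $\mathbf X'$ with marginal $\rho$ satisfies

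$$
\mathbb E\,\Delta_n(\mathcal C:\mathbf X')\ge1/2\quad\text{for every }n.
\tag{7}
$$

*Step 4: from $\rho$ to $\nu$.* Write $\nu=p\rho+(1-p)\rho'$, where $p=1/c$ and $\rho'\in\mathcal P$. Generate an i.i.d. process $\mathbf X$ with marginal $\nu$ by taking independent Bernoulli$(p)$ labels $L_i$, and drawing $X_i$ from $\rho$ if $L_i=1$ and from $\rho'$ otherwise. With all sums restricted to $i\le n$, and with $J=\sum_iL_i$,

$$
\begin{aligned}
\sum_i\big(I_C(X_i)-\nu(C)\big)
={}&\sum_{L_i=1}\big(I_C(X_i)-\rho(C)\big)+\sum_{L_i=0}\big(I_C(X_i)-\rho'(C)\big)\\
&+(J-np)\big(\rho(C)-\rho'(C)\big).
\end{aligned}
$$

The second sum on the right has mean zero given the labels and the observations labelled one. Jensen's inequality and (7), applied conditionally on the labels, give

$$
n\,\mathbb E\,\Delta_n(\mathcal C:\mathbf X)\ge\tfrac12\,\mathbb EJ-\mathbb E|J-np|\ge\tfrac12np-\sqrt n.
$$

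Since $\Delta_n\le1$, it follows that $\Delta_n(\mathcal C:\mathbf X)$ does not tend to zero almost surely. As $\nu\in\mathcal M$, this contradicts the hypothesis on $\mathcal C$. □

## 4. Proofs of the corollaries

*Proof of Corollary 1.2.* Let $B_0$ be the set of points that are not atoms of any member of $\mathcal M$. Singletons are $h$-null for every $h$, so every set admitted in (1) lies in $B_0$.

Write $\mathcal M=\bigcup_j\mathcal M_j$ with each $\mathcal M_j$ nonempty and compact. Suppose that $\nu_k\to\nu$ and $x_k\to x$, and that $U_k\ni x_k$ are closed sets whose diameters tend to zero. The portmanteau theorem, applied to small closed balls about $x$, gives

$$
\limsup_k\nu_k(U_k)\le\nu(\{x\}).
\tag{8}
$$

In particular, the set of points to which some member of $\mathcal M_j$ gives mass at least $\epsilon$ is closed. Hence $B_0$ is Borel.

For a nonempty compact set $K\subseteq B_0$, define

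$$
\omega_j(t)=\sup\{\nu(U):\ \nu\in\mathcal M_j,\ U\subseteq K\text{ closed},\ \operatorname{diam}U\le t\}.
$$

Compactness and (8) show that $\omega_j(t)\to0$ as $t\to0$. The function $h_j(t)=\min\{1,\ t+\int_1^2\omega_j(ut)\,du\}$ is a gauge with $h_j\ge\omega_j$, so it is a common gauge for $\mathcal M_j$ on $K$. By (2), $\mathcal M$ has a common gauge on $K$. Inner regularity now gives $\gamma(\mathcal M,\mu)=\mu(B_0)$.

The last assertion follows from Theorem 1.1, since compact convex families are closed under mixtures. □

*Proof of Corollary 1.3.* (a) The measures with $\hat\nu(k)=O(\phi(k))$ form the union over $j$ of the compact families

$$\{\nu:\ |\hat\nu(k)|\le j\phi(k)\text{ for all }k\ge1\}.$$

They are nonatomic, so by Corollary 1.2 they have a common gauge on a set of full Lebesgue measure. For $h(t)=1/\log(e+1/t)$, every $h$-null set has Hausdorff dimension zero. Thus $h$ is a common gauge on the whole circle for the second family in the statement. By (2), the union of the two families has $\gamma=1$ with respect to $\lambda$. Apply Theorem 1.1(a) to the adding machine.

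(b) The family $\mathcal M$ of Rajchman probability measures is Borel, and it is closed under mixtures by dominated convergence. By Theorem 1.1(b), it suffices to show that $\gamma(\mathcal M,\mu)=0$ for each $\mu\in\mathcal M$. We use the covering theorem of Debs and Saint Raymond [4] (see also [9, Chapter VIII]): an analytic set that is null for all Rajchman probability measures is covered by countably many closed sets with the same property.

Suppose that $h$ is a common gauge on a set $B$ with $\mu(B)>0$. Choose a nonempty compact set $K\subseteq B$ whose nonempty relatively open subsets all have positive $\mu$-measure, and let $x_1,x_2,\ldots$ be dense in $K$. For $i,k\ge1$, let $V_{ik}$ be an open arc about $x_i$ with $h(\operatorname{diam}V_{ik})\le2^{-i-k}$. Then

$$E=K\cap\bigcap_k\bigcup_iV_{ik}$$

is $h$-null and is a dense $G_\delta$ subset of $K$. Every Rajchman measure vanishes on $E$, so the covering theorem shows that $E$ is covered by countably many closed $\mu$-null sets. By Baire's theorem, one of them contains a nonempty relatively open subset of $K$. This contradicts the choice of $K$. □

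**Remark.** Neither assumption on $\mathcal M$ in Theorem 1.1(b) can be dropped. Every class is $\nu$-Glivenko-Cantelli when $\nu$ is purely atomic. The example of [2] therefore violates the conclusion for any family of purely atomic measures on the circle with $\gamma(\mathcal M,\lambda)=0$.

The finitely supported measures form such a family, and it is Borel and convex. So convexity cannot replace closure under mixtures.

For the other assumption, let $\Gamma$ be a Bernstein set, so that $\Gamma$ meets every uncountable compact set but contains none. Let $\mathcal M$ consist of the purely atomic measures with all atoms in $\Gamma$. Then $\gamma(\mathcal M,\lambda)=0$, because $\Gamma$ meets every Borel set of positive measure. By (8), the atoms of the members of a compact subfamily form a $\sigma$-compact subset of $\Gamma$, which must be countable. Hence $\mathcal M$ is closed under mixtures, and only analyticity fails.
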